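# The Price of Comparisons in Gradually Evolving Worlds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online convex optimization in which the player plays two actions per round, pays for both, and learns only which one was better. With arbitrary losses this feedback forces linear regret. We determine what it is worth when the losses evolve gradually, as measured by the path-length $P$ of their gradients or by its second-order version, the deviation $D$. For smooth convex losses over $T$ rounds, the minimax regret is $P^{3/4}T^{1/4}$, up to factors polynomial in the dimension $n$ and $\ln T$, once $n$ is at least logarithmic in $T$. In every dimension, it is $P$ for linear losses and $D$ for strongly convex losses, up to such factors. One deterministic algorithm attains all three rates, even against the best action of each round, while the lower bounds hold against the best fixed action. These rates are far above the $\sqrt D$ and $\ln D$ available from two loss values. The cause is the lack of a unit of measurement: if the player may attach a known handicap to each comparison, one bit per round gives regret $\tilde O(\sqrt D)$ again.

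**Keywords:** Online Convex Optimization, Regret, Deviation, Comparison Feedback.

## 1. Introduction

In online convex optimization, a player repeatedly picks actions from a convex set $\mathcal K\subseteq\mathbb R^n$ and is charged according to convex functions $f_1,\dots,f_T$. Her regret is her total loss minus that of the best fixed action. When the losses change slowly, the regret should depend on how much they change. Let

$$\epsilon_t=\max_{x\in\mathcal K}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|,\qquad P=\sum_{t=2}^T\epsilon_t,\qquad D=\sum_{t=2}^T\epsilon_t^2 .$$

We call $P$ the path-length and $D$ the deviation.

With full information, Chiang et al. (2012) obtained regret of order $\sqrt D$ for smooth convex losses and $\ln D$ for strongly convex ones. Chiang, Lee and Lu (2013) obtained the same dependence on $D$ in the two-point model of Agarwal et al. (2010), where the player plays two actions and sees their two loss values. Yu et al. (2026) improved the dependence on $n$. These algorithms use the two values only through their difference. Yet when two rankings or two designs are shown to a person, that difference is usually unavailable, and one learns only its sign.

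For a single fixed function, signs are known to be nearly as useful as values (Jamieson et al., 2012; Karabag et al., 2021; Saha et al., 2021; Zhang and Li, 2024). Regret has also been studied under random preferences, for a fixed loss by Yue and Joachims (2009) and for changing convex losses by Lu et al. (2026), who obtain $O(T^{3/4})$. In such models the probability of an answer depends on the size of the loss difference, so the answers still carry numerical information. For finitely many actions, Liu et al. (2026) showed that rankings do not permit sublinear regret in general, and gave algorithms for random rankings under a variation budget. To our knowledge, the regret achievable from the order alone has not been determined for changing convex losses.

Comparisons are unchanged when each $f_t$ is passed through its own increasing function. Hence the gradient has no unbiased estimator, and the player cannot tell an important round from a negligible one. This suggests following the current minimizer, which creates a dilemma. When the preferred direction changes, a large gain may have appeared far away, so she should move fast. But the change may be an imperceptible tilt of a flat region bounded by steep walls. Then moving fast only carries her into a wall, and the adversary can repeat this at almost no cost in $P$ or $D$.

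We show that this dilemma determines the minimax regret. The table omits factors polynomial in $n$ and $\ln T$. All our upper bounds in it hold for the *dynamic* regret, measured against the best action of each round. The last column gives the notion of regret for which we prove a matching lower bound; *static* refers to the best fixed action.

| Losses | Two values (known, static) | One comparison (this paper) | Lower bound |
|---|---|---|---|
| linear | $\sqrt D$ | $P$, or $\sqrt{DT}$ | static |
| smooth convex | $\sqrt D\le\sqrt{2P}$ | $P^{3/4}T^{1/4}$ | static |
| smooth convex | | $D^{3/8}T^{5/8}$ | dynamic |
| convex, uniformly in the smoothness | | $P^{2/3}T^{1/3}$, or $D^{1/3}T^{2/3}$ | dynamic |
| smooth, strongly convex | $\ln D$ | $D$ | static |

The lower bounds in the three middle rows match when $n\ge 1+\ln T$. In smaller dimensions they lose $O(1/n)$ in the exponent, so no better exponent can hold in all dimensions.

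Our main result is the second row. The algorithm is an ellipsoid method that walks toward each center in steps of length at most $1/m$ and stops at the first step that makes things worse. That one failed step is enough to cut through a center which is never visited. The resulting regret is about $mP+T/m^3$. For the lower bound we build two worlds that agree on every possible comparison. One punishes speed and the other punishes caution. The same construction shows that the player cannot be optimal for all values of $P$ at once.

We do not settle the polynomial factors in $n$, or the exact exponent in a fixed dimension. In the third and fourth rows we do not determine the static regret. For example, for smooth convex losses with a budget on $D$ alone, we only place it between $\sqrt{DT}$ and $D^{3/8}T^{5/8}$.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its unit ball, $\mathbf e_1,\dots,\mathbf e_n$ for the standard basis, and $z_+=\max\{z,0\}$. Let $T\ge2$, and let $\mathcal K$ be closed and convex with $r\mathbb B\subseteq\mathcal K\subseteq\mathbb B$. On $\mathcal K$, each loss is convex, has gradient norm at most $1$, and is $\lambda$-smooth, meaning that its gradient is $\lambda$-Lipschitz. It is $H$-strongly convex if $f_t-\frac H2\|\cdot\|^2$ is convex. We set $\epsilon_1=0$. Note that $P\le\sqrt{DT}$.

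In round $t$ the player plays $w_t,w_t'\in\mathcal K$ and learns whether $f_t(w_t')<f_t(w_t)$. Her static and dynamic regrets are

$$\mathbb E\sum_{t=1}^T\frac{f_t(w_t)+f_t(w'_t)}2-\min_{\mathcal K}\sum_{t=1}^Tf_t
\qquad\text{and}\qquad
\mathbb E\sum_{t=1}^T\frac{f_t(w_t)+f_t(w'_t)}2-\sum_{t=1}^T\min_{\mathcal K}f_t .$$

The second is at least the first. Our lower bounds take $\mathcal K=\mathbb B$, allow randomized players, and use loss sequences fixed in advance. The notation $\tilde O$ hides factors polynomial in $n$ and $\ln(T/r)$. It treats $\lambda$ and $H$ as constants unless we say otherwise.

Let $\mathcal X=(1-1/T)\mathcal K$ and $\delta=r/((1+\lambda)T)$. Then $\mathcal X+\delta\mathbb B\subseteq\mathcal K$ and $\min_{\mathcal X}f_t\le\min_{\mathcal K}f_t+1/T$. Define the *gap*

$$\Delta_t(x)=f_t(x)-\min_{\mathcal X}f_t .$$

Gaps change slowly, as we verify in Appendix A.

**Proposition 1** *Suppose $\|\nabla f_t-\nabla f_{t'}\|\le\epsilon$ on $\mathcal K$, and let $x\in\mathcal X$.*

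*(a) $\Delta_t(x)\le\Delta_{t'}(x)+2\epsilon$.*

*(b) If $f_t$ is $H$-strongly convex, then $x$ is within $\sqrt{2\Delta_t(x)/H}$ of its minimizer on $\mathcal X$, and $\sqrt{\Delta_t(x)}\le\sqrt{\Delta_{t'}(x)}+\epsilon\sqrt{2/H}$.*

We also use the basic fact behind the ellipsoid method (Grötschel et al., 1988). If $E$ is an ellipsoid with center $c$ and $v\neq0$, then $\{u\in E:\langle v,u-c\rangle\le0\}$ lies in an explicit ellipsoid of volume at most $e^{-1/(2(n+1))}\operatorname{vol}(E)$.

## 3. Meta Algorithm

Let $L=\lceil\log_2(8T/r)\rceil$. For a fixed smooth function, comparisons reveal the direction of the gradient (Karabag et al., 2021; Zhang and Li, 2024). We need a version that tolerates an unknown amount of drift, which we give in Appendix B.

**Lemma 2** *There is a deterministic procedure* DIRECTION$(y)$*, for $y\in\mathcal X$, which uses at most $nL$ rounds, plays only within distance $\delta$ of $y$, and returns a unit vector $v$ with the following property. If $\|g\|\le1$ and $\|\nabla f_t(y)-g\|\le\omega$ in all these rounds, then $\|g-hv\|\le\sqrt n(\omega+2/T)$ for some $h\ge0$.*

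Running the ellipsoid method with these directions would be expensive, because its centers can have large gaps. Our algorithm instead keeps an *incumbent* $x$, which is replaced only by a point that beats it, and approaches each center from there. Taking a cut partway along a segment goes back to Veinott (1967). Small steps are used to limit overshooting in posted pricing (Kleinberg and Leighton, 2003), and restarts are standard under variation budgets (Besbes et al., 2015).

The only tunable parameter is an integer $m\ge1$. Put

$$J=2n(n+1)L,\qquad B=J\,(2m+(n+1)L),\qquad \rho=\min\{\lambda/m^2,\ 1/m\}.$$

---

**Algorithm 1** META algorithm

Let $x=\mathbf 0$. In each block of $B$ rounds, set $E=\mathbb B$ and repeat the following $J$ times.

1. Let $c$ be the center of $E$. If $c\notin\mathcal X$, choose $v\ne0$ with $\langle v,u-c\rangle\le0$ for all $u\in\mathcal X$, and go to step 4.
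2. *Walk.* Set $y=x$. If $x\neq c$, let $d=(c-x)/\|c-x\|$. For $k=1,2,\dots$, as long as $x\ne c$, play $x$ and
$$y=x+\min\{2^{k-1}/T,\ 1/m,\ \|c-x\|\}\,d .$$
If $y$ is strictly better, set $x=y$. Otherwise call $y$ *rejected* and end the walk.
3. Let $v=$ DIRECTION$(y)$. If $y$ was rejected and $\langle v,d\rangle<0$, replace $v$ by $v-2\langle v,d\rangle d$.
4. Replace $E$ by the ellipsoid enclosing $\{u\in E:\langle v,u-c\rangle\le0\}$.

In the remaining rounds of the block, play $x$ twice.

---

A walk lasts at most $2m+L$ rounds, so the $J$ iterations fit in a block. Given a separation oracle for $\mathcal K$, each round needs polynomially many arithmetic operations.

Let $x_t$ be the incumbent after round $t$, with $x_0=\mathbf 0$. For block $j$, let

$$\omega_j=\sum_{t\in\text{block }j}\epsilon_t,\qquad \beta_j=\sqrt n\,(\omega_j+2/T),\qquad \Gamma_j=\max_{t\in\text{block }j}\Delta_t(x_{t-1}).$$

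The next lemma says that every block finds a nearly optimal point, even if no walk reaches its center.

**Lemma 3** *Let block $j$ be complete, with first round $t_0$. There are $y,u\in\mathcal X$ and a round $t$ of the block such that*

$$\Delta_{t_0}(u)\le 2/T,\qquad \langle\nabla f_{t_0}(y),y-u\rangle\le5\beta_j\|y-u\|,\qquad f_t(x_t)\le f_t(y).$$

**Proof** Let $z$ minimize $f_{t_0}$ on $\mathcal X$, and let $Z=z+(\mathcal X-z)/T\subseteq\mathcal X$. Its points have gap at most $2/T$, and its volume is at least $(r/(2T))^n\operatorname{vol}(\mathbb B)$. The last ellipsoid has volume at most $e^{-nL}\operatorname{vol}(\mathbb B)$, which is smaller. So in some iteration a point $u\in Z$ satisfies $\langle v,u-c\rangle>0$. This iteration has $c\in\mathcal X$, since step 1 discards no point of $\mathcal X$.

Let $y$ be the point used in its step 3, and let $g=\nabla f_{t_0}(y)$. By Lemma 2, the vector $v_0$ returned by DIRECTION satisfies $\|g-hv_0\|\le\beta_j$ for some $h\geq 0$. We claim that

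$$\|g-hv\|\le5\beta_j\qquad\text{and}\qquad\langle v,c-y\rangle\ge0. \tag{1}$$

If nothing was rejected, then $v=v_0$ and $y=c$ is the incumbent. So (1) holds, and any round of step 3 serves as $t$.

Otherwise let $t$ be the round of the rejection, so that $f_t(x_t)\le f_t(y)$. Convexity gives $\langle\nabla f_t(y),d\rangle\ge0$, and hence $h\langle v_0,d\rangle\ge-\omega_j-\beta_j\ge-2\beta_j$. The reflection therefore moves $hv_0$ by at most $4\beta_j$. Moreover $\langle v,d\rangle\ge0$, and $c-y$ is a nonnegative multiple of $d$. This proves (1).

By (1), $\langle v,u-y\rangle>0$, and so $\langle g,y-u\rangle\le\langle g-hv,y-u\rangle\le5\beta_j\|y-u\|$. ■

A rejection is cheap because the step before it went downhill.

**Lemma 4** *If $y$ is rejected in round $t$, then $f_t(y)-f_t(x_t)\le1/m$. If this is the first step of its walk, the difference is at most $1/T$. Otherwise it is at most $2\ell(\eps_t+3\lambda\ell)$, where $\ell\le1/m$ is the length of the step accepted in round $t-1$.*

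**Proof** The first two claims follow from the bound on the gradients. For the third, the accepted step started at $x_{t-2}$, so $\langle\nabla f_{t-1}(x_{t-2}),d\rangle<0$ by convexity. Since $\|y-x_t\|\le2\ell$ and $\|y-x_{t-2}\|\le3\ell$,

$$f_t(y)-f_t(x_t)\le\|y-x_t\|\,\langle\nabla f_t(y),d\rangle\le2\ell(\epsilon_t+3\lambda\ell).\qquad\blacksquare$$

These lemmas give our general bound. Since the algorithm is deterministic, the bound also holds against an adaptive adversary.

**Theorem 5** *The dynamic regret of* META *is*

$$O\Big(n^{5/2}L\,(m+nL)(1+P)+nL\,T\min\{\lambda/m^3,\ 1/m^2\}\Big),$$

*where the hidden constant is absolute.*

**Proof** The incumbent is only replaced by a better point, so Proposition 1(a) gives

$$\Delta_t(x_t)\le\Delta_t(x_{t-1})\le\Delta_{t-1}(x_{t-1})+2\epsilon_t. \tag{2}$$

In Lemma 3, convexity yields $\Delta_{t_0}(y)\le2/T+10\beta_j$, and hence $\Delta_t(x_t)\le2/T+10\beta_j+2\omega_j$. Iterating (2) from that round,

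$$\Gamma_{j+1}\le14\beta_j+2\omega_{j+1},\qquad\text{while}\qquad \Gamma_1\le2 .$$

At most $J(nL+1)$ rounds of block $j$ either reject a point or run DIRECTION at a rejected point. By Lemma 4, a rejected point is worse than the incumbent by at most $1/T+2\epsilon_t+6\rho$ when it is rejected. So each of these rounds adds at most $\Gamma_j+4\omega_j+6\rho+3/T$ to the dynamic regret. Every other round adds at most $\Gamma_j+2/T$. The total is

$$O\big(B+\sqrt n\,BP+(T/B+1)JnL\rho\big).$$

The theorem follows from $J/B\le1/(2m)$ and $JnL\rho\le B=O(n^2L(m+nL))$. ■

## 4. Linear Loss Functions

Here $\lambda=0$, so META with $m=1$ has dynamic regret $\tilde O(1+P)$.

For the lower bound, we hide the best action in the magnitudes of the losses. Let $\sigma,\xi_1,\dots,\xi_T$ be independent uniform signs. For $h\le1/3$, let

$$f_t(x)=-h\,(1+\mathbf 1[\xi_t=\sigma])\,\xi_t\langle\mathbf e_1,x\rangle .$$

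Then $\epsilon_t\le3h$. The actions of round $t$ are independent of $(\sigma,\xi_t)$, so their expected loss is $0$. The action $\sigma\mathbf e_1$ has expected loss $-h/2$ per round. Taking $h=P/(3T)$ or $h=\sqrt{D/T}/3$ proves the following.

**Theorem 6** *For linear losses with path-length at most $P\in[1,T]$,* META *has dynamic regret $\tilde O(P)$, and every player has static regret at least $P/6$ on some such sequence. For deviation at most $D\in[1,T]$, the same holds with $\sqrt{DT}$ in place of $P$.*

## 5. Convex Loss Functions

With $m=\lceil(T/P)^{1/4}\rceil$, Theorem 5 gives $\tilde O(P^{3/4}T^{1/4})$. We now show that its two terms cannot be improved simultaneously.

One obstacle shapes the construction. A wall that *looks* steep in comparisons would serve as a yardstick, with which the player could certify that a tilt is negligible. The onset of a wall must therefore be invisible in the ordering. We achieve this by making it a level set of the tilt.

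**Caps and walls.** Fix $n\ge2$, $\lambda\ge1$, an integer $m\le T$, and a positive multiple $M$ of $m$. Put

$$N=8M,\qquad a=N^{-2/(n-1)}/24,\qquad \theta=a^2/40,\qquad \kappa=m\rho=\min\{\lambda/m,1\}.$$

There are unit vectors $v_1,\dots,v_N$ at mutual distance at least $\alpha=N^{-1/(n-1)}$. Indeed, by a volume comparison, a maximal $\alpha$-separated subset of the $(n-1)$-dimensional unit ball has at least $N$ points, and we can lift it to a hemisphere. Define

$$s_i(x)=2-\frac{1-\langle v_i,x\rangle}{a},\qquad C_i=\{x\in\mathbb B:s_i(x)>-1\}.$$

Every point of $C_i$ is at distance less than $\sqrt{6a}=\alpha/2$ from $v_i$. So the caps $C_i$ are disjoint, and none contains $\mathbf 0$.

Given wall positions $b_1,\dots,b_N\in[0,1]\cup\{\infty\}$, where $\infty$ means no wall, let

$$W(x)=\sum_{j=1}^N\big(s_j(x)-b_j+1\big)_+^2 ,$$

and let $W_{-i}$ be this sum without its $i$th term. Let $\Lambda$ vanish on $[0,1]$ and have derivative $\kappa\min\{m(z-1),1\}$ at $z\ge1$. Then $\Lambda(1+1/m)=\rho/2$. Finally, with $p_i(x)=(1-\langle v_i,x\rangle)/2$, define the tilt toward $v_i$ and the corresponding loss by

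$$\phi_i=W_{-i}+\tfrac12\,(p_i-W_{-i})_+^2,\qquad F_i=\theta\,\big(\Lambda(W)+\tau\phi_i\big).$$

Here $\tau\in(0,1/20]$ will be taken sufficiently small in terms of all other parameters. We check the following properties in Appendix C.

**Lemma 7** *The following hold on $\mathbb B$.*

*(a) The functions $\theta\phi_i$ and $\theta\Lambda(W)$ are convex and take values in $[0,1/80]$. The first is $1$-smooth with gradient norm at most $1/160$. The second is $(19\lambda/20)$-smooth with gradient norm at most $\kappa/160$. In particular, $F_i$ is $\lambda$-smooth.*

*(b) $\phi_i(v_i)=0$, and $\phi_i(x)\ge a^2/8$ whenever $s_i(x)\le1$.*

*(c) If $b_i=\infty$, then $F_i$ is a strictly increasing function of $\phi_i$.*

*(d) $F_i(x)$ does not depend on $b_j$ unless $x\in C_j$. If $s_i(x)\le b_i$, then $F_i(x)$ has the value it would have for $b_i=\infty$.*

**The base sequence.** Divide time into *phases* of $m$ rounds, the last of which may be incomplete. Each phase has an index $i\in\{1,\dots,N\}$, and its loss in every round is $F_i$. Group the phases into *runs* of $N/2$ phases. Within each run, draw the indices uniformly without replacement.

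Also divide time into *epochs* of $M$ rounds, and redraw all walls at the start of each epoch. Each $b_j$ is $\infty$ with probability $1/2$, and is otherwise uniform on $[0,1]$. Different runs and different walls are all independent.

Call a complete phase with index $i$ *missed* if $b_i=\infty$ and every point played in it has $s_i\le1$. The following lemma is the core of the lower bound.

**Lemma 8** *Against the base sequence, every player either has expected total loss at least $\theta\rho T/(128m)$, or misses at least $T/(16m)$ phases in expectation.*

**Proof** Call a phase with index $i$ *fresh* if no point of $C_i$ was played earlier in its epoch. At most $2M=N/4$ caps are visited in an epoch. Given the past, the next index is uniform on at least $N/2$ values. So each phase is fresh with probability at least $1/2$, and the expected number of fresh complete phases is at least $\lfloor T/m\rfloor/2\ge T/(4m)$.

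Fix a complete phase. Condition on the player's random seed, on all indices, and on all walls except the current epoch's $b_i$, where $i$ is the index of this phase. The distribution of $b_i$ is unaffected. By Lemma 7(d), the play does not depend on $b_i$ until $C_i$ is visited in this epoch. Hence the conditioning determines whether the phase is fresh and, if it is, the whole history before it.

Suppose it is fresh. Consider the play that would occur in this phase for $b_i=\infty$. Let $z_k$ be the larger value of $s_i$ at the two points of its $k$th round. There are two cases.

*Case 1: all $z_k\le1$.* The phase is missed whenever $b_i=\infty$, which has probability $1/2$.

*Case 2: some $z_k>1$.* The $m$ intervals $(z_k-\frac1{2m},z_k)$ have total length $1/2$. So with probability at least $1/4$, the wall $b_i$ is finite and lies in none of them. In that event, let $k$ be the first round with $z_k>b_i$. By Lemma 7(d), the answers before round $k$ are the same as for $b_i=\infty$. Hence in round $k$ the player does play a point with $s_i=z_k\ge b_i+\frac1{2m}$. This point has $W\ge1+1/m$ and loss at least $\theta\rho/2$. The player pays half of this, and all losses are nonnegative. So her expected loss in the phase is at least $\theta\rho/16$.

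One of the two cases occurs at least $T/(8m)$ times in expectation, which proves the lemma. ■

Missed phases cost almost nothing in the base sequence. To make them costly, we *mark* some phases that have $b_i=\infty$ and define a *twin sequence*:

$$f_t=\begin{cases}h_t\,\theta\phi_i&\text{in a marked phase with index }i,\text{ for some }h_t\in(0,1],\\ \tau F_i&\text{in an unmarked phase with index }i.\end{cases}$$

By Lemma 7(c), the twin and the base sequence order all points identically in every round. The player therefore acts identically on both. By Lemma 7(b), she loses at least $h_t\theta a^2/8$ in each round of a marked and missed phase of the twin.

**Theorem 9** *Let $n\ge2$ and $1\le P\le T$. For smooth convex losses with path-length at most $P$,* META *has dynamic regret $\tilde O(P^{3/4}T^{1/4})$. Conversely, for every player there is a sequence of $1$-smooth convex losses with path-length at most $P$ on which her static regret is at least*

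$$c\,(T/P)^{-6/(n-1)}\,P^{3/4}T^{1/4},$$

*where $c>0$ is absolute. For $n\ge1+\ln T$ this is $\Omega(P^{3/4}T^{1/4})$.*

**Proof** Only the lower bound remains. Take $\lambda=1$, $m=\lceil(T/P)^{1/4}\rceil$ and $M=m^3$. Then $\rho=1/m^2$, $\kappa=1/m$ and $N=8m^3$.

Suppose the first alternative of Lemma 8 holds. The walls change at most $T/M$ times, so the base sequence always has path-length at most

$$\frac{\kappa T}{80M}+\tau T=\frac{T}{80m^4}+\tau T\le P .$$

The action $\mathbf 0$ loses at most $\tau$ per round. So the expected static regret is at least $\theta T/(128m^3)-\tau T$.

Suppose the second alternative holds. Draw $i^*$ uniformly from $\{1,\dots,N\}$, independently of everything else. Mark the phases that have index $i^*$ and $b_{i^*}=\infty$, and take $h_t=1$. Each run has at most one marked phase, and there are at most $T/(4m^4)+1$ runs. So the twin always has path-length at most

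$$\frac1{80}\Big(\frac T{4m^4}+1\Big)+\tau T\le P .$$

The action $v_{i^*}$ loses at most $\tau$ per round. The play is independent of $i^*$, so each missed phase is marked with probability $1/N$. Hence the expected static regret is at least

$$\frac T{16m}\cdot\frac1N\cdot\frac{m\theta a^2}8-\tau T=\frac{\theta a^2T}{1024\,m^3}-\tau T .$$

In both cases, some fixed sequence has static regret $\Omega(a^4T/m^3)$. Finally, $m\le2(T/P)^{1/4}$ gives $T/m^3\ge P^{3/4}T^{1/4}/8$ and $a^4=\Omega((T/P)^{-6/(n-1)})$. ■

For dynamic regret, the construction matches the entire trade-off in Theorem 5.

**Theorem 10** *Let $n\ge2$, $\lambda\ge1$, $m\in\{1,\dots,T\}$ and $0<\epsilon\le1/m$. Put $c_n=c\,T^{-8/(n-1)}$ for a suitable absolute $c>0$. For every player there is a sequence of $\lambda$-smooth convex losses such that either*

*(i) its path-length is at most $\epsilon$ and her static regret is at least $c_nT\min\{\lambda/m^3,1/m^2\}$, or*

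*(ii) it has $\epsilon_t\le\epsilon$ for all $t$ and her dynamic regret is at least $c_nm\epsilon T$.*

**Proof** Take $M=m\lceil T/m\rceil$. Then there is a single epoch, and $N\le16T$. The base sequence has path-length at most $\tau T\le\epsilon$, so the first alternative of Lemma 8 gives (i).

Otherwise, mark every phase with $b_i=\infty$, and set $h_t=\epsilon\min\{k,m+1-k\}$ in its $k$th round. Then $\epsilon_t\le\epsilon/80+\tau\le\epsilon$. The $h_t$ sum to at least $\epsilon m^2/4$ over a complete phase, and every $f_t$ has minimum at most $\tau$. So the expected dynamic regret on the twin is at least $\theta a^2m\epsilon T/512-\tau T$, which gives (ii). ■

To obtain the remaining rates, set $\epsilon=P/T$ or $\epsilon=\sqrt{D/T}$. Apply Theorems 5 and 10 first with $\lambda=1$ and $m=\lfloor\epsilon^{-1/4}\rfloor$, and then with $m=\lfloor\epsilon^{-1/3}\rfloor$, taking $\lambda=m$ in the lower bound.

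**Corollary 11** *Let $n\ge1+\ln T$ and $P,D\in[1,T]$. Up to factors polynomial in $n$ and $\ln T$, the minimax dynamic regret on $\mathbb B$ is $D^{3/8}T^{5/8}$ for $1$-smooth convex losses with deviation at most $D$. Its supremum over $\lambda$ is $D^{1/3}T^{2/3}$ for deviation at most $D$, and $P^{2/3}T^{1/3}$ for path-length at most $P$.*

Theorem 10 also shows that tuning $m$ to the budget is unavoidable. Let $n=1+\lceil\ln T\rceil$, and suppose a player has regret $\tilde O(T^{1/4})$ whenever $P\le1$. Then (i) is impossible for some $m=T^{1/4}/\mathrm{polylog}(T)$. Taking $\epsilon=T^{-1/4}$, her dynamic regret is at least $T/\mathrm{polylog}(T)$ on some sequence with $P\le T^{3/4}$. On that sequence, META tuned to this budget achieves $\tilde O(T^{13/16})$.

## 6. Strongly Convex Loss Functions

Strong convexity excludes flat regions, so no speed limit is needed and we take $m=1$. In this section the constants in $O(\cdot)$ may depend on $\lambda$ and $H$.

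For the point $y$ of Lemma 3,

$$\Delta_{t_0}(y)\le\Delta_{t_0}(u)+5\beta_j\|y-u\|-\frac H2\|y-u\|^2\le\frac2T+\frac{25\beta_j^2}{2H}.$$

We propagate this as in (2), applying Proposition 1(b) to the square roots of the gaps. This gives

$$\Gamma_{j+1}=O(\beta_j^2+\omega_{j+1}^2+1/T).$$

Now let $y$ be rejected in round $t$ of block $j$. If its walk had an accepted step of length $\ell$ in round $t-1$, then both ends of that step had gap at most $\Gamma_j$ in that round. So $\ell\le2\sqrt{2\Gamma_j/H}$ by Proposition 1(b). With or without such a step, Lemma 4 then gives

$$\Delta_t(y)=O(\Gamma_j+\omega_j^2+1/T).$$

By Proposition 1(b), a bound of this order holds for $y$ in the rest of the block as well. Thus every round of block $j$ adds $O(\Gamma_j+\omega_j^2+1/T)$ to the dynamic regret. Since $\sum_j\omega_j^2\le BD$ by the Cauchy–Schwarz inequality, the total is $O(nB^2(1+D))$.

For the lower bound, take signs $\sigma,\xi_t$ as in Section 4, let $h=\sqrt{D/T}$, and set

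$$f_t(x)=\frac18\|x-h\xi_t\mathbf e_1\|^2+\frac h4\,\mathbf 1[\xi_t=\sigma]\sqrt{h^2+\|x-h\xi_t\mathbf e_1\|^2}.$$

These losses are $\frac14$-strongly convex and $\frac12$-smooth. Their gradients on $\mathbb B$ have norm at most $3/4$, and $\epsilon_t\le h$. Whatever $\sigma$ is, $f_t$ orders points by their distance from $h\xi_t\mathbf e_1$. So the actions of round $t$ are again independent of $(\sigma,\xi_t)$.

Let $\bar f_\sigma=\mathbb E[f_t\mid\sigma]$. Since $\bar f_{-\sigma}(x)=\bar f_\sigma(-x)$, convexity shows that the player's expected loss per round is at least $\bar f_\sigma(\mathbf 0)$. On the other hand, $g=\nabla\bar f_\sigma(\mathbf 0)$ has norm $h/(8\sqrt2)$, so smoothness gives $\bar f_\sigma(-2g)\le\bar f_\sigma(\mathbf 0)-h^2/128$. We have proved the following.

**Theorem 12** *For smooth and strongly convex losses with deviation at most $D\in[1,T]$,* META *has dynamic regret $\tilde O(D)$. Every player has static regret at least $D/128$ on some such sequence with $H=1/4$ and $\lambda=1/2$.*

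## 7. Comparisons with a Handicap

Finally, we show that the small number of bits is not what causes these lower bounds. Suppose the player also names a number $\nu_t$ and learns whether $f_t(w'_t)<f_t(w_t)+\nu_t$. We combine random thresholds, a classical device in quantization, with the estimator of Chiang, Lee and Lu (2013).

We need their Lemma 4 together with the inequality in the proof of their Lemma 11. Let $x_1=\hat x_1=\hat g_0=\mathbf 0$. Let $x_{t+1}$ and $\hat x_{t+1}$ be the projections onto $\mathcal X$ of $x_t-\eta g_t$ and $x_{t+1}-\eta\hat g_t$, respectively. Then for all vectors $g_t,\hat g_t$ and all $\pi\in\mathcal X$,

$$\sum_{t=1}^T\langle g_t,\hat x_t-\pi\rangle\le\frac1{2\eta}+\eta\sum_{t=1}^T\|g_t-\hat g_{t-1}\|^2-\frac1{4\eta}\sum_{t=2}^T\|\hat x_t-\hat x_{t-1}\|^2. \tag{3}$$

Let $\mu=\ln(2T)$ and $k=2n\mu$. In round $t$, draw $i$ uniformly from $\{1,\dots,n\}$, and draw $\zeta$ with density $1/(2\mu|\zeta|)$ on $1/T\le|\zeta|\le2$. Play $w_t=\hat x_t$ and $w_t'=\hat x_t+\delta\mathbf e_i$, with handicap $\nu_t=\delta(\hat g_{t-1,i}+\zeta)$. Almost surely, the answer reveals whether $\zeta$ lies between $0$ and

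$$y_{t,i}=\frac{f_t(\hat x_t+\delta\mathbf e_i)-f_t(\hat x_t)}\delta-\hat g_{t-1,i}.$$

If it does, set $\chi=\zeta$, and otherwise set $\chi=0$. Let $g_t=\hat g_{t-1}+k\chi\mathbf e_i$, and let $\hat g_t$ be $\hat g_{t-1}+\chi\mathbf e_i$ clipped to $[-1,1]^n$. We analyze this algorithm in Appendix D.

**Theorem 13** *For any fixed sequence of $\lambda$-smooth convex losses with deviation at most $D$, this algorithm, with $\eta$ tuned to $D$ and $\lambda$, has static regret $O\big((n\ln T)^{3/2}\sqrt{1+\lambda^2+D}\big)$.*

Up to logarithms, this equals the bound that Yu et al. (2026) obtain from two real values.

## References

A. Agarwal, O. Dekel, and L. Xiao. Optimal algorithms for online convex optimization with multi-point bandit feedback. In *COLT*, 2010.

O. Besbes, Y. Gur, and A. Zeevi. Non-stationary stochastic optimization. *Operations Research*, 63(5), 2015.

C.-K. Chiang, T. Yang, C.-J. Lee, M. Mahdavi, C.-J. Lu, R. Jin, and S. Zhu. Online optimization with gradual variations. In *COLT*, 2012.

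C.-K. Chiang, C.-J. Lee, and C.-J. Lu. Beating bandits in gradually evolving worlds. In *COLT*, 2013.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

K. Jamieson, R. Nowak, and B. Recht. Query complexity of derivative-free optimization. In *NIPS*, 2012.

M. O. Karabag, C. Neary, and U. Topcu. Smooth convex optimization using sub-zeroth-order oracles. In *AAAI*, 2021.

R. Kleinberg and T. Leighton. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. In *FOCS*, 2003.

M. Liu, Y. Chen, Z. Fan, G. Farina, A. Ozdaglar, and K. Zhang. Online learning and equilibrium computation with ranking feedback. In *ICLR*, 2026.

Y. Lu, H. Jadav, M. Pedramfar, R. Singh, and V. Aggarwal. Online convex optimization with dueling feedback. arXiv:2608.15050, 2026.

A. Saha, T. Koren, and Y. Mansour. Dueling convex optimization. In *ICML*, 2021.

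A. F. Veinott. The supporting hyperplane method for unimodal programming. *Operations Research*, 15(1), 1967.

H. Yu, Y.-H. Yan, and P. Zhao. Improved dimension dependence for bandit convex optimization with gradient variations. arXiv:2602.04761, 2026.

Y. Yue and T. Joachims. Interactively optimizing information retrieval systems as a dueling bandits problem. In *ICML*, 2009.

C. Zhang and T. Li. Comparisons are all you need for optimizing smooth functions. arXiv:2405.11454, 2024.

## Appendix A. Proof of Proposition 1

Let $z$ minimize $f_t$ on $\mathcal X$. Since $f_t-f_{t'}$ is $\epsilon$-Lipschitz,

$$\Delta_t(x)\le f_{t'}(x)-f_{t'}(z)+\epsilon\|x-z\|\le\Delta_{t'}(x)+\epsilon\|x-z\|.$$

This gives (a). Under strong convexity, the optimality of $z$ gives $\Delta_t(x)\ge\frac H2\|x-z\|^2$. Hence $\Delta_t(x)\le\Delta_{t'}(x)+\epsilon\sqrt{2/H}\sqrt{\Delta_t(x)}$, and solving this quadratic inequality gives (b).

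## Appendix B. Proof of Lemma 2

Call a unit vector $u$ *ascending* if $\langle g,u\rangle\ge-\omega-1/T$. To *test* $u$, play $y$ and $y+\delta u$. If the latter is strictly better, then $\langle\nabla f_t(y),u\rangle<0$ by convexity, so $-u$ is ascending. Otherwise $\langle\nabla f_t(y),u\rangle\ge-\lambda\delta/2\ge-1/T$ by smoothness, so $u$ is ascending. Thus one round certifies one of $\pm u$ as ascending, without knowledge of $\omega$.

Test $\mathbf e_1$, and let $v$ be the certified one of $\pm\mathbf e_1$. Then, for $i=2,\dots,n$, proceed as follows.

Put $u(\varphi)=v\cos\varphi+\mathbf e_i\sin\varphi$. Both $u(0)$ and $-u(\pi)$ equal $v$ and are ascending. Bisect $[0,\pi]$ with $\lceil\log_2(\pi T)\rceil$ tests, always keeping an interval $[\varphi,\varphi']$ for which $u(\varphi)$ and $-u(\varphi')$ are certified. At the end $\|u(\varphi)-u(\varphi')\|\le1/T$, so $u_i=u(\varphi)$ satisfies

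$$|\langle g,u_i\rangle|\le\omega+2/T .$$

With one more test, replace $v$ by the certified one of $\pm u(\varphi+\pi/2)$.

After stage $i$, the vectors $v,u_2,\dots,u_i$ form an orthonormal basis of the span of $\mathbf e_1,\dots,\mathbf e_i$. Return the final $v$, and let $h=\langle g,v\rangle_+$. In the final basis, every coordinate of $g-hv$ is at most $\omega+2/T$ in absolute value. Each stage takes at most $L$ rounds.

## Appendix C. Proof of Lemma 7

The $j$th term of $W$ vanishes outside $C_j$, the caps are disjoint, and $s_j-b_j+1\le3$. So $W$ and $W_{-i}$ are convex and $(2/a^2)$-smooth, with gradient norm at most $6/a$.

On $A\ge0$ and $p\in[0,1]$, the function $G(A,p)=A+\frac12(p-A)_+^2$ is convex and is nondecreasing in $A$. Since $p_i$ is affine with values in $[0,1]$, the function $\phi_i=G(W_{-i},p_i)$ is convex. So is $\Lambda(W)$, because $\Lambda$ is convex and nondecreasing.

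(a) With $q=(p_i-W_{-i})_+\in[0,1]$, we have

$$\nabla\phi_i=(1-q)\nabla W_{-i}+q\nabla p_i .$$

This has norm at most $6/a$ and Lipschitz constant at most $2/a^2+(6/a+1/2)^2\le40/a^2$. The gradient $\Lambda'(W)\nabla W$ has norm at most $6\kappa/a$ and Lipschitz constant at most $(36\kappa m+2\kappa)/a^2\le38\lambda/a^2$. Now multiply by $\theta=a^2/40$ and use $a\le1/24$. The bound on the values follows because both functions are nonnegative and vanish somewhere in $\mathbb B$, namely at $v_i$ and at $\mathbf 0$ respectively.

(b) At $v_i$, both $W_{-i}$ and $p_i$ vanish. If $s_i\le1$, then $p_i\ge a/2$, so $\phi_i\ge G(0,p_i)\ge a^2/8$.

(c) Here $W=W_{-i}$. Where $W\ge1$ we have $\phi_i=W$. Where $W\le1$ we have $\phi_i\le G(1,p_i)=1$. So $\Lambda(W)=\Lambda(\phi_i)$ everywhere, and $F_i=\theta(\Lambda(\phi_i)+\tau\phi_i)$.

(d) The first claim holds because the $j$th term of $W$ vanishes outside $C_j$. For the second, we may thus assume $x\in C_i$. Then $s_i(x)\le b_i$ implies $W(x)\le1$, so $\Lambda(W(x))=0$, as it is for $b_i=\infty$. The function $\phi_i$ does not involve $b_i$.

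## Appendix D. Proof of Theorem 13

We may assume $T\ge n$, since the regret is at most $2T$. Let $\mathbb E_t$ denote expectation given the history before round $t$. Define the vector $d_t$ by

$$d_{t,i}=\operatorname{sign}(y_{t,i})\,(|y_{t,i}|-1/T)_+ ,$$

and let $\ell_t=\hat g_{t-1}+d_t$, with $\ell_0=\mathbf 0$. The difference quotients lie in $[-1,1]$. Hence $|y_{t,i}|\le2$ and $\ell_t\in[-1,1]^n$. By smoothness, $\|\ell_t-\nabla f_t(\hat x_t)\|\le2\sqrt n/T$. Integrating over $\zeta$ and averaging over $i$,

$$\mathbb E_t[\chi\mathbf e_i]=\frac{d_t}k,\qquad \mathbb E_t[\chi^2]=\frac1{2k}\sum_{i=1}^n\big(y_{t,i}^2-T^{-2}\big)_+\le\frac{\|d_t\|^2}k+\frac1{T^2}. \tag{4}$$

In particular $\mathbb E_t[g_t]=\ell_t$. Clipping cannot increase the distance to $\ell_t$, so

$$\mathbb E_t\|\ell_t-\hat g_t\|^2\le\mathbb E_t\|d_t-\chi\mathbf e_i\|^2\le(1-1/k)\|d_t\|^2+T^{-2}.$$

Let $U^2=\mathbb E\sum_t\|d_t\|^2$ and $S^2=\mathbb E\sum_{t\ge2}\|\hat x_t-\hat x_{t-1}\|^2$. Apply Minkowski's inequality to $d_t=(\ell_{t-1}-\hat g_{t-1})+(\ell_t-\ell_{t-1})$. This gives

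$$U\le\Big(\sqrt{1-1/k}\;U+1\Big)+\Big(5+\sqrt D+\lambda S\Big),\qquad\text{so}\qquad U\le2k\,(6+\sqrt D+\lambda S).$$

By (4),

$$\mathbb E\sum_t\|g_t-\hat g_{t-1}\|^2\le kU^2+k^2=O\big(k^3(1+D+\lambda^2S^2)\big).$$

Take $\eta=c\,k^{-3/2}(1+\lambda^2+D)^{-1/2}$ with a small absolute constant $c$. Then the negative term of (3) absorbs the term in $S^2$, and the right side of (3) has expectation $O(k^{3/2}\sqrt{1+\lambda^2+D})$. Finally, let $\pi$ be the best fixed action in $\mathcal X$. By convexity and $\mathbb E_t[g_t]=\ell_t$, the static regret exceeds the expectation of the left side of (3) by at most $4\sqrt n+2$. ■
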